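\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\Rhat}{\widehat{\cR}}
\newcommand{\astar}{\alpha^\star}
\newcommand{\that}{{\widehat t}}
\newcommand{\LSE}{\widehat\alpha_{\mathrm{LSE}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
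\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exact Minimax Risk for Early-Stopping in Gaussian\\ Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Wegel, Kur and Rebeschini bounded the in-sample risk of early-stopped mirror descent (ESMD) over a convex body by a local Gaussian width, at a stopping time chosen by an oracle. That bound can exceed the minimax risk by a polynomial factor. For every convex body and every design, we construct a potential for which it can be replaced by the minimax risk itself, with leading constant one. The stopping rule is data-driven and is the same for all problems. Consequently, ESMD is always minimax rate optimal, and it attains the exact asymptotic minimax risk whenever that risk is at least of order $1/n$ and is negligible compared with the unconstrained risk. No least squares estimator with a fixed convex penalty has the latter property in general. A pointwise version of the bound compares ESMD with arbitrary estimators, including constrained least squares.
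\end{abstract}

\section{Introduction}

An estimator can be regularized through its objective, by a constraint or a penalty, or through the algorithm that computes it, for instance by \emph{early-stopping}. The theory of the second approach has mostly been modelled on the first. One pairs the algorithm with a constrained or penalized estimator and shows that the two obey similar bounds \citep{Ali2019,Kanade2023,Wegel2025,Paik2025}. Such a result inherits the weaknesses of the estimator used for comparison. This paper compares early-stopping with the best of \emph{all} estimators.

We work in the setting of \citet{Wegel2025}. A nonzero design $\X\in\RR^{n\times d}$ is fixed, possibly with $d\gg n$, and we observe
\begin{equation*}
y=\X\astar+\xi,\qquad \xi\sim\mathcal N(0,\I_n),\qquad \astar\in K_\tau:=\tau K .
\end{equation*}
Here $\tau>0$, and $K\subset\RR^d$ is compact and convex with the origin in its interior. Both are known. The empirical and in-sample risks are
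\[
\Rhat(\alpha)=\frac1n\norm{\X\alpha-y}^2,\qquad \cR(\alpha)=\frac1n\norm{\X(\alpha-\astar)}^2 .
\]

\paragraph{Notation.} The norm $\norm{\cdot}$ is Euclidean, $B_p^d$ is the unit $\ell_p$-ball, and $\varphi_K(\alpha)=\inf\{s>0:\alpha\in sK\}$ is the Minkowski functional. The letter $C$ stands for universal constants whose value may change, and $a\lesssim b$ means $a\le Cb$. Minima and maxima are written $\wedge$ and $\vee$.

\subsection{The Stationary Radius and the Minimax Risk}

The \emph{stationary radius} of a convex set $\Theta\subset\RR^n$ at $\theta\in\Theta$ is
\[
r_0(\theta,\Theta)=\inf\Big\{r>0:\ \EE\sup_{\theta'\in\Theta,\ \norm{\theta'-\theta}\le r}\inner{\xi}{\theta'-\theta}\le r^2/2\Big\}.
\]
It controls the least squares estimator (LSE) $\LSE\in\argmin_{K_\tau}\Rhat$. By \citet[Theorem 2.3]{Bellec2018},
\begin{equation}\label{eq:bellec}
\EE\cR(\LSE)\le\frac{2r_0^2(\X\astar,\X K_\tau)+4}{n}.
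\end{equation}
The main theorem of \citet{Wegel2025} carries this over to mirror descent. If the potential approximates $\varphi_K^2$ in the sense of their Assumption A, with approximation constant $c_a\ge1$, then for any $\zeta>0$ and large enough $T$ the continuous-time iterates satisfy
\begin{equation}\label{eq:wkr}
\EE\min_{0\le t\le T}\cR(\alpha_t)\le\frac{2r_0^2(\X\astar,\X K_{3c_a\tau})+4}{n}+\zeta .
\end{equation}
A high-probability version holds in both continuous and discrete time. The best time in \eqref{eq:wkr} depends on the unknown $\astar$.

Our benchmark is the minimax risk $\fM/n$. Throughout, we write
\[
\fM:=\inf_{\widehat\alpha}\sup_{\astar\in K_\tau}\EE\norm{\X(\widehat\alpha-\astar)}^2,\qquad k:=\fM\vee1,\qquad m:=\rk(\X),
\]
with the infimum over all estimators. Without any constraint the minimax risk is $m/n$. Hence $k\le m$, and $k/m$ measures how much the constraint helps. For a design of rank $n$, the condition $k/m\to0$ says exactly that uniformly consistent prediction is possible.

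\subsection{Overview of Contributions}

We use the usual two forms of mirror descent and index both by elapsed time.

\begin{definition}\label{def:md}
A potential $\psi:\RR^d\to\RR$ is \emph{regular} if it is twice continuously differentiable and strongly convex, and $\nabla\psi(0)=0$. A step size $\eta>0$ is \emph{admissible} if $\psi-\eta\Rhat$ is convex. Starting from $\alpha_0=0$, \emph{mirror descent} is either the flow or the recursion
\[
\frac{d}{dt}\nabla\psi(\alpha_t)=-\nabla\Rhat(\alpha_t),\qquad\quad
\nabla\psi(\alpha_{t+\eta})=\nabla\psi(\alpha_t)-\eta\nabla\Rhat(\alpha_t),
\]
where in the recursion $\eta$ is admissible and $t\in\{0,\eta,2\eta,\dots\}$.
\end{definition}

Admissibility is the relative smoothness condition of \citet{Bauschke2017}. It does not depend on $y$. It follows from the condition $\eta\le\rho/\beta$ of \citet{Wegel2025}, where $\psi$ is $\rho$-strongly convex and $\Rhat$ is $\beta$-smooth in a common norm. Our upper bounds hold for the flow and for every admissible step size.

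The contributions are the following.
\begin{itemize}
\item For every $K$, $\tau$ and $\X$ we construct a regular potential for which ESMD, stopped by a fixed data-driven rule, has risk at most $\big(\fM+Ck(k/m)^{1/20}\big)/n$ (Theorem~\ref{thm:main}). This yields minimax rate optimality without assumptions, and the exact constant when $1\lesssim\fM\ll m$ (Corollary~\ref{cor:minimax}).
\item We prove a pointwise bound against any finite family of estimators (Theorem~\ref{thm:pointwise}). In particular, one potential competes with the minimax risk and with the risk of the LSE at each $\astar$ (Corollary~\ref{cor:lse}).
\item We show that the potential has to differ from $\varphi_K^2$, which can lose a factor $n^{1/3}$ even with oracle stopping (Proposition~\ref{prop:ellipsoid}). We also show that convex penalties cannot reach the constant one (Proposition~\ref{prop:cube}).
\end{itemize}

\section{Related Work}

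\paragraph{Minimax estimation under convex constraints.} \citet{Neykov2023} determines $\fM$ up to constants through local entropy, in the tradition of \citet{Yang1999}. The risk of the LSE is described by \citet{Chatterjee2014}, and its suboptimality is studied by \citet{Prasadan2024} and \citet{Aolaritei2025}. Exact asymptotic constants are classical for special bodies, such as ellipsoids \citep{Pinsker1980} and $\ell_p$-balls \citep{Donoho1994}. \citet{Celentano2022} establish gaps between convex penalized estimators and Bayes estimators. Proposition~\ref{prop:cube} uses the same obstruction as they do, namely that proximal maps are nonexpansive.

\paragraph{Early-stopping.} The closest work is \citet{Wegel2025}, which builds on the offset complexity analysis of \citet{Kanade2023}. \citet{Paik2025} obtain bounds at deterministic times that match the standard rates for penalized estimators. Data-driven rules for gradient descent appear in \citet{Raskutti2014} and \citet{Blanchard2018}. \citet{Wu2025} show, for random design, that gradient descent is never worse than ridge regression by more than a constant and can be much better. In online learning, a well-chosen potential makes mirror descent nearly optimal \citep{Srebro2011}. Theorem~\ref{thm:main} is a statement of the same kind for early-stopping. We know of no earlier one for general convex bodies.

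\paragraph{Sources of the tools.} For a one-homogeneous potential, the mirror flow is the inverse scale space flow of \citet{Burger2006}. It is known to rest at zero and then jump \citep{Benning2013,Schmidt2018}, and Lemma~\ref{lem:emulation} exploits a smoothed version of that jump. Gaussian posterior means are gradients of convex functions \citep{Brown1971} and solve penalized least squares problems with possibly nonconvex penalties \citep{Gribonval2011}. Our choice of prior adapts the restricted Bayes argument of \citet{Hodges1952}. Optimizing over an auxiliary scale is borrowed from concomitant scale estimation, see \citet{Owen2007}.

\section{Main Results}

All our upper bounds use one stopping rule, which involves neither $K$ nor $\tau$.

\begin{definition}
The stopping time $\that$ is the first $t$ at which $t^2\inner{y}{\X\alpha_t}\ge1$.
\end{definition}

This time is almost surely finite (Appendix~\ref{app:prelim}). We first identify a large family of estimators that the rule can produce. Let $\Pi$ be the orthogonal projection onto the column space of $\X$. Let $\cH$ be the set of convex functions $H$ on that space such that
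\[
H(su)=s^2H(u)\quad\text{for all } s\ge0,\qquad 0\le H(u)\le\tfrac12\norm{u}^2 .
\]
Equivalently, $\sqrt{2H}$ is the Minkowski functional of a closed convex set containing the unit ball.

\begin{lemma}\label{lem:emulation}
For every $H\in\cH$ and $\zeta>0$ there is a regular potential for which mirror descent satisfies
\[
\sup_{\astar\in K_\tau}\EE\norm{\X\alpha_{\that}-\nabla H(\Pi y)}^2\le\zeta .
\]
\end{lemma}

The proof is in Appendix~\ref{app:emulation}. The gradient $\nabla H$ exists almost everywhere. Unlike a proximal map, it need not be nonexpansive or even continuous.

\subsection{A Risk Bound with Leading Constant One}

The following theorem is the main result.

\begin{theorem}\label{thm:main}
Let $K$, $\tau$ and $\X$ be arbitrary, and let $(k/m)^{1/20}\le\eps\le1$. There is a regular potential, depending only on $(K,\tau,\X,\eps)$, for which mirror descent satisfies
\begin{equation}\label{eq:main}
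\EE\cR(\alpha_{\that})\le\frac{\fM}{n}+\frac{C\eps k}{n}\qquad\text{for every }\astar\in K_\tau .
\end{equation}
Moreover, for every $\astar\in K_\tau$ and $\delta\in(0,1)$, with probability at least $1-\delta-(k/(em))^k$,
\begin{equation}\label{eq:main-hp}
\cR(\alpha_{\that})\le\frac{\fM}{n}+\frac{C\eps k}{n}+\frac{C\log(1/\delta)}{\eps^3n}.
\end{equation}
\end{theorem}

Section~\ref{sec:outline} sketches the argument, and Appendix~\ref{app:main} gives it in full. The exponent $1/20$ has not been optimized.

\begin{remark}\label{rem:compare}
By \eqref{eq:bellec}, the leading term $\fM/n$ is at most the supremum over $\astar\in K_\tau$ of the right-hand side of \eqref{eq:wkr}. If $K=-K$, it is at most that right-hand side at \emph{every} $\astar$, because $K_\tau-\alpha\subset 2K_\tau\subset K_{3\tau}-\astar$ for all $\alpha,\astar\in K_\tau$. The same holds with $k$ in place of $\fM$. Section~\ref{sec:applications} shows that the gain can be polynomial in $n$.
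\end{remark}

\begin{remark}
The restriction on the step size matters. One step of unrestricted size can approximate any posterior mean, which would make the statement trivial. One admissible step only produces a nonexpansive function of $y$.
\end{remark}

The construction can also aim at the risk function of any given estimators, evaluated at a slightly higher noise level.

\begin{theorem}\label{thm:pointwise}
Let $\eps$ be as in Theorem~\ref{thm:main}. Let $\widetilde\alpha_1,\dots,\widetilde\alpha_N$ be arbitrary estimators, and put
\[
\fr_j(\astar)=\EE\big\lVert\X\widetilde\alpha_j\big(\X\astar+(1+\eps)^3\xi\big)-\X\astar\big\rVert^2 .
\]
There is a regular potential for which \eqref{eq:main} and \eqref{eq:main-hp} hold at every $\astar\in K_\tau$, with the first term $\fM/n$ replaced by
\[
(1+C\eps)\min_{j\le N}\frac{\fr_j(\astar)}{n}+\frac{C\log\big(N(1+\norm{\X\astar}^2)\big)}{\eps n}.
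\]
\end{theorem}

This is proved in Appendix~\ref{app:pointwise}.

\subsection{Consequences}

\paragraph{Minimax optimality.} Corollary 2 of \citet{Wegel2025} gives rate optimality of oracle-stopped ESMD when local Gaussian widths are bounded by local entropies (their Assumption C). With our potential, that assumption and the oracle can both be dropped.

\begin{corollary}\label{cor:minimax}
Use the potential of Theorem~\ref{thm:main} with $\eps=(k/m)^{1/20}$.
\begin{enumerate}
\item[(i)] For all $K$, $\tau$ and $\X$, ESMD has worst-case risk at most $C\fM/n$. Here one stops at $\that$ if $\fM\ge1/16$, and at time zero otherwise.
\item[(ii)] Along any sequence of problems with $\liminf\fM>0$ and $\fM/\rk(\X)\to0$,
\[
\sup_{\astar\in K_\tau}\EE\cR(\alpha_{\that})=(1+o(1))\,\inf_{\widehat\alpha}\sup_{\astar\in K_\tau}\EE\cR(\widehat\alpha).
\]
\end{enumerate}
\end{corollary}

\paragraph{Comparison with the LSE.} Corollary 1 of \citet{Wegel2025} compares the worst-case risks of ESMD and the LSE, under their Assumption B and with a factor of at least $84$. They ask whether a pointwise comparison is possible. For our potential it is, up to an additive remainder, and the same potential also competes with $\fM$.

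\begin{corollary}\label{cor:lse}
For $\eps$ as in Theorem~\ref{thm:main}, there is a regular potential such that for every $\astar\in K_\tau$,
\[
\EE\cR(\alpha_{\that})\le(1+C\eps)\Big(\EE\cR(\LSE)\wedge\frac{\fM}{n}\Big)+\frac{C\eps k}{n}+\frac{C\log(2+\norm{\X\astar}^2)}{\eps n}.
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}.

\subsection{Proof Outline of Theorem \ref{thm:main}}\label{sec:outline}

For Lemma~\ref{lem:emulation}, write $H=h^2/2$. We choose a potential whose conjugate is almost flat on $\{h\le1\}$ and very steep outside. The dual variable then moves along the ray $ty$, and the iterate stays near zero, until $t\approx1/h(y)$. At that moment the fitted vector grows rapidly in the direction $\nabla h(y)$. The rule $\that$ interrupts this growth at $h(y)\nabla h(y)=\nabla H(y)$.

It remains to find $H\in\cH$ whose gradient is nearly minimax. We start from the posterior mean of a nearly least favorable prior, written as a least squares estimator with a nonconvex penalty. Dividing the penalty by $1+\eps$ makes the objective strongly convex, at no more cost than raising the noise level by that factor. Strong convexity lets us subtract a slowly varying function from the penalty. The result $P$ is of order $k\log(m/k)$ on a net of $\X K_\tau$, whatever the diameter of that set.

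The remaining obstacle is that $\nabla H$ must commute with rescaling of $y$, which a posterior mean does not. We therefore introduce a scale $\lambda$ and the objective
\begin{equation}\label{eq:J}
\cJ_\lambda(y,a)=\tfrac12\norm{y-\lambda a}^2+\lambda^2P(a)+\tfrac\gamma2\big(\norm{y-\lambda a}-\lambda\sqrt m\big)^2 ,
\end{equation}
on the column space of $\X$. The last term reads the scale off the residual. It forces $\lambda\approx1$ once $\gamma m\gg k\log(m/k)$, and it moves the estimator by only about $\gamma\sqrt m$. When $k\ll m$, we can meet the first condition and still have $\gamma\sqrt m\ll\sqrt k$. Finally, we optimize over short windows of scales instead of single scales. This avoids a union bound that would depend on the diameter.

\section{Applications}\label{sec:applications}

We now compare Theorem~\ref{thm:main} with \eqref{eq:wkr}, and with explicit regularization, on specific bodies. The two propositions are proved in Appendix~\ref{app:examples}.

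\subsection{Ellipsoids}

The potential $\varphi_K^2$ of a centered ellipsoid satisfies Assumption A of \citet{Wegel2025} with $c_a=1$. On an ellipsoid with one long axis, a shape known to be hard for the LSE \citep{Zhang2013}, it is far from optimal.

\begin{proposition}\label{prop:ellipsoid}
Let $\X=\I_n$, $\tau=1$ and $K=\{\alpha:n^{-1/3}\alpha_1^2+\sum_{i\ge2}\alpha_i^2\le1\}$. Then $\fM\le2$. However, at $\astar=n^{1/6}e_1$ the flow with $\psi=\varphi_K^2$ satisfies $\inf_{t\ge0}\cR(\alpha_t)\ge n^{-2/3}/16$ with probability tending to one.
\end{proposition}

Here Theorem~\ref{thm:main} gives risk at most $(2+o(1))/n$. So no bound that is valid for every potential in Assumption A can reach the minimax rate.

\subsection{\texorpdfstring{$\ell_p$}{lp}-norms with \texorpdfstring{$p\in[1,2)$}{p in [1,2)}}

Fix $p\in(1,2)$ and let $\X=\I_n$, $K=B_p^n$ and $\tau=n^{1-1/p}$. Then $\fM$ is of order $n^{p-1}(\log n)^{1-p/2}$ \citep[Theorem 11.7]{Johnstone2017}, so Corollary~\ref{cor:minimax}(ii) applies. The worst-case risk of the LSE is at least of order $\tau^2/n$ \citep[Proposition 2]{Aolaritei2025}. By \eqref{eq:bellec} and the inclusion in Remark~\ref{rem:compare}, so is the right-hand side of \eqref{eq:wkr} at every $\astar$. For $p=3/2$, the guarantee for ESMD thus improves from $n^{-1/3}$ to $n^{-1/2}(\log n)^{1/4}$, with the optimal constant. In particular, ESMD can have a better rate than the LSE, which \citet{Wegel2025} note their bound cannot show.

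For $p=1$ and columns of norm at most $\sqrt n$, we have $\fM\lesssim1+\tau\sqrt{n\log(2d)}$ by \eqref{eq:bellec}. Suppose that $\X$ has rank $n\to\infty$ and that $\tau\sqrt{\log(d)/n}\to0$. Then ESMD has risk at most $(1+o(1))\fM/n+o(1/n)$, where $\fM/n$ is the minimax risk of \emph{the given design}. No eigenvalue condition is needed. For comparison, \citet{Zhang2026} attains $\fM/n$ within a factor $O((\log d/\log\log d)^{1/3})$ for every design, by an estimator that, unlike ours, runs in polynomial time.

\subsection{Hyperrectangles}

\begin{proposition}\label{prop:cube}
Let $\X=\I_n$, $\tau=1$, $j=\lfloor\sqrt n\rfloor$ and $K=[-1.05,1.05]^j\times B_2^{n-j}$. There is a universal $c_0>0$ such that, for all large $n$ and every proper closed convex function $\Omega$, the estimator $\widehat\alpha_\Omega=\argmin(\Rhat+\Omega)$ satisfies
\[
\sup_{\astar\in K}\EE\cR(\widehat\alpha_\Omega)\ge(1+c_0)\frac{\fM}{n}.
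\]
In contrast, ESMD attains $(1+o(1))\fM/n$.
\end{proposition}

The penalty may depend on $K$ in any way, but not on $y$. Thus Theorem~\ref{thm:main} cannot be obtained by showing that ESMD is as good as such a penalized estimator.

\section{Discussion}

With a suitable potential, early-stopping loses at most a constant factor against the best estimator on any convex body. When $1\lesssim\fM\ll m$ it loses nothing to first order.

The result is statistical and not computational. Our potential depends on the design and the radius, and it is built from a net and a least favorable prior. We give no efficient way to evaluate it and no bound on the number of iterations. By contrast, \eqref{eq:wkr} covers a whole class of potentials, many of them simple and independent of $\X$.

Some remainder in \eqref{eq:main} is unavoidable. Take $n=d=1$, $\X=1$ and $K_\tau=[-0.01,0.1]$, so that $\fM\le0.055^2$. Mirror descent decreases $\Rhat$, so $y\alpha_t\ge0$ for all $t$. At $\astar=0.1$, every potential and stopping rule therefore has risk at least $0.01\,\PP(y<0)>1.5\,\fM$. We do not know whether the constant one is always attainable when $\fM$ and $m$ diverge at the same rate.

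\appendix
\numberwithin{lemma}{section}
\section{Proofs}

\subsection{Preliminaries}\label{app:prelim}

The iterates and $\that$ depend on $y$ only through $\Pi y$, which is also a sufficient statistic. We therefore identify the column space of $\X$ with $\RR^m$. From now on $\X\in\RR^{m\times d}$ has full row rank, and
\[
y=\theta+\xi,\qquad \xi\sim\mathcal N(0,\I_m),\qquad\theta=\X\astar\in\Theta:=\X K_\tau .
\]
The set $\Theta$ is compact and convex, contains $0$, and has minimax risk $\fM$.

For a regular potential, $(\nabla\psi)^{-1}$ is Lipschitz, so the flow exists for all times. Along it, $\frac{d}{dt}\Rhat=-\nabla\Rhat^\top(\nabla^2\psi)^{-1}\nabla\Rhat$. In discrete time, with $D_\psi$ the Bregman divergence of $\psi$, admissibility gives
\[
\Rhat(\alpha_{t+\eta})-\Rhat(\alpha_t)\le\inner{\nabla\Rhat(\alpha_t)}{\alpha_{t+\eta}-\alpha_t}+\tfrac1\eta D_\psi(\alpha_{t+\eta},\alpha_t)=-\tfrac1\eta D_\psi(\alpha_t,\alpha_{t+\eta}).
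\]
In both cases the residual is non-increasing, so
\begin{equation}\label{eq:descent}
\norm{y-\X\alpha_t}\le\norm{y}.
\end{equation}
If $y\ne0$, then $\norm y^2-\norm{y-\X\alpha_t}^2$ is positive and non-decreasing for $t>0$. It is also at most $2\inner{y}{\X\alpha_t}$. Hence $\that<\infty$.

For $H\in\cH$, the function $\sqrt{2H}$ is sublinear and $1$-Lipschitz. At points of differentiability this gives $\norm{\nabla H(y)}^2\le2H(y)=\inner{y}{\nabla H(y)}$, and therefore
\begin{equation}\label{eq:Hresidual}
\norm{\nabla H(y)}\le\norm y,\qquad\norm{y-\nabla H(y)}^2\le\norm y^2-2H(y).
\end{equation}

\subsection{Proof of Lemma \ref{lem:emulation}}\label{app:emulation}

We use the following form of dominated convergence twice. If maps bounded by $2\norm y$ converge almost everywhere, then they converge in $L^2(\mathcal N(\theta,\I_m))$, uniformly over $\theta$ in the compact set $\Theta$.

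\paragraph{Smoothing.} Average $u\mapsto\sqrt{2H(Ou)}$ over rotations $O$, using a smooth probability density concentrated near the identity. The result $\bar h$ is sublinear, smooth away from $0$, and lies between $0$ and $\norm\cdot$. For small $c>0$ put $h=(1-2c)\bar h+c\norm\cdot$. As the density concentrates and $c\to0$, the convex functions $h^2/2\in\cH$ converge pointwise to $H$. Their gradients then converge wherever $H$ is differentiable \citep[Theorem 24.5]{Rockafellar1970}. So we may assume that $H=h^2/2$, with $h$ sublinear and smooth away from $0$, and
\[
c\norm u\le h(u)\le(1-c)\norm u,\qquad\text{which implies}\qquad c\le\norm{\nabla h}\le1-c .
\]

\paragraph{The potential.} Let $\chi(x)=x_+^3/(1+x_+)$. This function is convex and $C^2$, with $\chi''(x)=2-2(1+x_+)^{-3}$. Let $\X^+=\X^\top(\X\X^\top)^{-1}$. For $A>0$ define
\[
\Phi_A(v)=A\,\chi\big(h((\X^+)^\top v)-1\big)+\frac{\norm v^2}{2A},\qquad\psi_A=\frac2n\,\Phi_A^*,
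\]
where $*$ denotes the convex conjugate on $\RR^d$. The first term vanishes where $h\le1$. Moreover $\chi''\le2$, $\chi'(x)\le2x_+$ and $\nabla^2h(u)=O(1/\norm u)$. Hence $\Phi_A$ is $C^2$, its Hessian is bounded and at least $\I_d/A$, and $\nabla\Phi_A(0)=0$. It follows that $\psi_A$ is regular.

Write $\theta_t=\X\alpha_t$. Mirror descent takes the form $\alpha_t=\nabla\Phi_A(\X^\top u_t)$, where $u_0=0$ and either $\dot u_t=y-\theta_t$ or $u_{t+\eta}=u_t+\eta(y-\theta_t)$. Consequently
\[
\theta_t=\varrho_t\nabla h(u_t)+\X\X^\top u_t/A,\qquad\varrho_t:=A\chi'(h(u_t)-1),
\]
where the first term is read as zero if $\varrho_t=0$. Admissibility is equivalent to $\eta\X(\nabla^2\Phi_A)\X^\top\preceq\I_m$. Evaluating this at a point $\X^\top u$ with $h(u)=2$, and using $\chi''(1)\ge1$, gives $\eta A\le c^{-2}$.

\paragraph{The limit $A\to\infty$.} Fix $y\neq0$. Let $A\to\infty$ along a sequence, using for each $A$ the flow or any admissible step size. By \eqref{eq:descent} and dominated convergence, it suffices to prove that $\theta_{\that}\to h(y)\nabla h(y)$. In the rest of this proof, implicit constants may depend on $y$, $h$ and $\X$.

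Put $t_1=1/h(y)$ and $\nu=\nabla h(y)$, so that $\inner\nu y=h(y)$. By \eqref{eq:descent}, $u_t$ moves with speed at most $\norm y$, and $\norm{\theta_t}\le2\norm y$. Thus, uniformly over $t\le2t_1$, we have $\theta_t=\varrho_t\nabla h(u_t)+O(1/A)$ and $\varrho_t=O(1)$. By the definition of $\varrho_t$, the second bound implies
\begin{equation}\label{eq:wall}
h(u_t)\le1+o(1)\qquad\text{uniformly over }t\le2t_1 .
\end{equation}
The function $\chi''$ is continuous and vanishes on $(-\infty,0]$. So in discrete time, one step in this range changes $\varrho_t$ by at most $A\cdot o(1)\cdot\eta\norm y=o(1)$.

Fix a small $s>0$ and let $A$ be large depending on $s$. As long as $\varrho$ has vanished at all earlier times, $u_t=ty+O(1/A)$ and $h(u_t)=t/t_1+O(1/A)$. Hence $\varrho_t=0$ and $\theta_t=O(1/A)$ for $t\le t_1-s$, and the rule does not stop there. For $t\in[t_1-2s,\,t_1+2s/c]$ we have $u_t=t_1y+O(s)$, and so
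\begin{equation}\label{eq:window}
\theta_t=\varrho_t\nu+O(s),\qquad t^2\inner y{\theta_t}=\varrho_t/h(y)+O(s).
\end{equation}
Suppose that $\that>t_1+2s/c$. Then $\varrho_t\le h(y)+O(s)$ throughout this interval, which gives
\[
\inner\nu{y-\theta_t}\ge h(y)(1-\norm\nu^2)-O(s)\ge c\,h(y)-O(s).
\]
Integrate or sum this from time $t_1-s$. At the last time $t\le t_1+2s/c$ we obtain
\[
h(u_t)\ge\inner\nu{u_t}\ge1-s\,h(y)+2s\,h(y)-O(s^2)-o(1).
\]
For small $s$ this contradicts \eqref{eq:wall}. Therefore $t_1-s<\that\le t_1+2s/c$.

In continuous time the stopping inequality holds with equality at $\that$. In discrete time it holds at $\that$ and fails at $\that-\eta$, and $\varrho$ changes by $o(1)$ in between. In both cases \eqref{eq:window} yields $\varrho_{\that}=h(y)+O(s)$ and $\theta_{\that}=h(y)\nu+O(s)$. Since $s$ was arbitrary, the lemma follows. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

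Put $D=m/k$, so that $\eps\ge D^{-1/20}$, and let $D_0$ be a large universal constant. We will construct $H\in\cH$ such that $\norm{\nabla H(y)-\theta}^2/n$ obeys the claimed bounds, with failure probability $\delta+\frac12(eD)^{-k}$. This is enough. Indeed, apply Lemma~\ref{lem:emulation} with $\zeta=\frac12\eps^2(eD)^{-k}$. By Markov's inequality, $\norm{\X\alpha_{\that}-\nabla H(y)}\le\eps$ outside an event of probability $\frac12(eD)^{-k}$. Both bounds then transfer to $\alpha_{\that}$ through
\begin{equation}\label{eq:young}
(x+x')^2\le(1+\eps)x^2+2x'^2/\eps .
\end{equation}

If $D<D_0$, take $H=\frac12\norm\cdot^2$. Its loss $\norm\xi^2$ has mean $m\le C\eps k$ and is at most $2m+4\log(1/\delta)$ with probability $1-\delta$. This settles Theorems~\ref{thm:main} and~\ref{thm:pointwise} in that case.

From now on $D\ge D_0$, and the constants $C$ do not depend on $D_0$. Set $\Theta'=2\Theta$ and
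\[
\sigma=1+\eps,\quad r=\sqrt{32k},\quad\ell=\frac{\sqrt k}{D},\quad L=C_1k\log D,\quad\gamma=\frac{\eps}{\sqrt D},\quad w=\frac{\eps^3}{\log D},
\]
where $C_1\ge32$ is a universal constant fixed in Lemma~\ref{lem:net}. For large $D_0$ we have
\begin{equation}\label{eq:params}
\begin{gathered}
r^2\le L\le m,\qquad \ell r\le k,\qquad\gamma^2m=\eps^2k,\qquad wL=C_1\eps^3k,\\
\gamma\vee\frac{\ell}{\sqrt L}\le w\le\eps,\qquad e^{2w}\le\sigma\wedge\frac43,\qquad me^{-L/4}\le\eps^2wk .
\end{gathered}
\end{equation}
These relations are used freely below. In addition, the ratio
\begin{equation}\label{eq:clock}
\frac{L}{\gamma m\,(\eps w)^2}=\frac{C_1\log^3D}{\eps^9\sqrt D}\le\frac{C_1\log^3D}{D^{1/20}}
\end{equation}
can be made as small as we wish by increasing $D_0$.

\subsubsection{A net}

Let $S$ be a maximal $r$-separated subset of $\Theta'$. The next lemma is a weighted form of the standard local entropy bound \citep{Yang1999,Neykov2023}.

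\begin{lemma}\label{lem:net}
If $C_1$ is large enough, then $\sum_{c\in S}e^{-\ell\norm{c-x}}\le e^L$ for all $x\in\RR^m$.
\end{lemma}

\begin{proof}
The minimax risk of $\Theta'$ at noise level $1$ is at most its value at noise level $2$, which is $4\fM\le4k$. Suppose that $T\subset\Theta'$ is $r$-separated, has at least two points, and has diameter at most $4r$. Fano's inequality gives
\[
4k\ge\frac{r^2}{4}\Big(1-\frac{8r^2+\log2}{\log|T|}\Big).
\]
Hence $|T|\le e^{17r^2}\le2^p$, where $p=25r^2=800k$. For $R\ge r$ we have $(r/R)\Theta'\subset\Theta'$, so the same bound holds for $R$-separated subsets of diameter at most $4R$. Every subset of $\Theta'$ of diameter at most $4R$ is therefore a union of at most $2^p$ sets of diameter at most $2R$.

By induction, for $j\ge2$ a set of diameter at most $2^jr$ contains at most $2^{p(j-1)}$ points of $S$. So a ball of any radius $R$ contains at most $(2+2R/r)^p$ of them. The sum in question is thus at most
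\[
\int_0^\infty e^{-u}\Big(2+\frac{2u}{\ell r}\Big)^pdu\le\int_0^\infty e^{-u}\big(CDe^{u/(2p)}\big)^pdu=2(CD)^p\le e^L .\qedhere
\]
\end{proof}

\subsubsection{A prior}

For an estimator $f$ let $R(f,x)=\EE\norm{f(x+\sigma\xi)-x}^2$. For a finite measure $\pi$ on $\Theta'$ let $B(\pi)=\inf_f\int R(f,\cdot)\,d\pi$. The infimum is attained by the posterior mean, which takes values in $\Theta'$.

Let $\Lambda$ be a random scale with $\log\Lambda$ uniform on $[-\sigma w,\sigma w]$. For a probability measure $\mu$ on $\Theta$, let $\pi_\mu$ be the law of $\theta/\Lambda$, where $\theta\sim\mu$ is independent of $\Lambda$. Call a continuous function $b:\Theta\to[0,\infty)$ a \emph{benchmark} if
\[
B(\pi_\mu)\le\int b\,d\mu\qquad\text{for all }\mu .
\]
Each $\pi_\mu$ is supported on $\sigma\Theta$, whose minimax risk at noise level $\sigma$ is $\sigma^2\fM$. So the constant $\sigma^2\fM$ is a benchmark. With Theorem~\ref{thm:pointwise} in mind, we continue with an arbitrary benchmark $b$.

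We add a little mass on the net, by setting
\[
q_\mu(x)=\int e^{-\ell\norm{x-\vartheta}}\,\pi_\mu(d\vartheta),\qquad\pi_\mu^+=\pi_\mu+e^{-2L}\sum_{c\in S}q_\mu(c)\,\delta_c .
\]
The function $\log q_\mu$ is $\ell$-Lipschitz. The map $\mu\mapsto\pi_\mu^+$ is affine and weakly continuous. By Lemma~\ref{lem:net}, the added mass is at most $e^{-L}$.

\begin{lemma}\label{lem:prior}
There is a $\mu$ such that the posterior mean $f$ of $\pi_\mu^+$ at noise level $\sigma$ satisfies $\EE_\Lambda R(f,\theta/\Lambda)\le b(\theta)+\eps^2k$ for all $\theta\in\Theta$.
\end{lemma}

\begin{proof}
For any $\mu$, project the posterior mean of $\pi_\mu$ onto the ball of radius $3\sigma\sqrt m$ around the observation. The new error is always at most $3\sigma\sqrt m+\sigma\norm\xi$. It is no larger than the old error unless $\norm\xi>3\sqrt m$, an event of probability at most $e^{-2m}$. By Cauchy--Schwarz,
\[
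B(\pi_\mu^+)\le B(\pi_\mu)+Cm(e^{-m}+e^{-L})\le\int b\,d\mu+\eps^2k .
\]
Let $\Gamma(f,\mu)=\int R(f,\cdot)\,d\pi_\mu^+-\int b\,d\mu$. For $\Theta'$-valued $f$ this is affine and weakly continuous in $\mu$. So $\inf_f\Gamma(f,\mu)$ is upper semicontinuous and has a maximizer $\mu$. Let $f$ be the corresponding posterior mean. The last display shows that $\Gamma(f,\mu)\le\eps^2k$.

Fix $\theta$. For $u\in(0,1)$ let $\mu_u=(1-u)\mu+u\delta_\theta$, and let $f_u$ be the posterior mean of $\pi_{\mu_u}^+$. Then
\[
\Gamma(f,\mu)\ge\Gamma(f_u,\mu_u)\ge(1-u)\Gamma(f,\mu)+u\,\Gamma(f_u,\delta_\theta),
\]
so $\Gamma(f_u,\delta_\theta)\le\eps^2k$. As $u\to0$, $f_u\to f$ pointwise and boundedly. Hence $\Gamma(f,\delta_\theta)\le\eps^2k$, and the claim follows because $\pi_{\delta_\theta}^+\ge\pi_{\delta_\theta}$.
\end{proof}

Fix this $\mu$ and $f$, and write $\pi^+=\pi_\mu^+$ and $q=q_\mu$.

\subsubsection{A penalty}

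Define
\[
U(z)=-\sigma^2\log\int e^{-\norm{z-\vartheta}^2/(2\sigma^2)}\,\pi^+(d\vartheta),\qquad P_0(a)=\sup_z\Big\{U(z)-\tfrac12\norm{z-a}^2\Big\}.
\]
The function $\frac12\norm\cdot^2-U$ is a rescaled log-Laplace transform. It is convex, its gradient is $f$, and its conjugate is $P_0+\frac12\norm\cdot^2$. Therefore $P_0$ is lower semicontinuous and infinite outside $\Theta'$, and $f(z)$ minimizes $\frac12\norm{z-a}^2+P_0(a)$ over $a$. Now let
\[
g(z)=\argmin_a\Big\{\tfrac12\norm{z-a}^2+P_0(a)/\sigma\Big\}.
\]
This objective is strongly convex with parameter $1-1/\sigma\ge\eps/2$, so $g$ is $(2/\eps)$-Lipschitz. Up to terms that do not depend on $a$,
\[
\sigma\Big[\tfrac12\norm{x+\xi-a}^2+P_0(a)/\sigma\Big]=\Big[\tfrac12\norm{x+\sigma\xi-a}^2+P_0(a)\Big]+\tfrac\eps2\norm{a-x}^2 .
\]
The left side is minimized by $g(x+\xi)$, and the bracket on the right by $f(x+\sigma\xi)$. Comparing the values at these two points gives
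\begin{equation}\label{eq:domination}
\norm{g(x+\xi)-x}\le\norm{f(x+\sigma\xi)-x}\qquad\text{for all }x,\xi\in\RR^m .
\end{equation}
The penalty used in \eqref{eq:J} is
\[
P(a)=P_0(a)/\sigma+\sigma\log q(a)+L .
\]

\begin{lemma}\label{lem:penalty}
We have $P\ge0$ everywhere and $P\le5L$ on $S$. For each $x\in\RR^m$ and $t\in[1,D]$, with probability at least $1-4e^{-L}$,
\begin{equation}\label{eq:noise}
t\,|\inner\xi{a-x}|\le2P(a)+\norm{a-x}^2+Ct^2L\qquad\text{for all }a\in\Theta'.
\end{equation}
\end{lemma}

\begin{proof}
For $c\in S$, the atom at $c$ gives $U(z)\le\frac12\norm{z-c}^2+\sigma^2(2L-\log q(c))$. Hence $P(c)\le5L$.

Next, $q(c)\le e^{\ell\norm{c-a}}q(a)$ and Lemma~\ref{lem:net} give $\int e^{-2\ell\norm{a-\vartheta}}\pi^+(d\vartheta)\le2q(a)$. Since $u^2/(2\sigma^2)\ge2\ell u-2\sigma^2\ell^2$, we get
\[
P_0(a)\ge U(a)\ge-\sigma^2\big(\log q(a)+\log2+2\sigma^2\ell^2\big).
\]
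As $L\ge32k$, this shows $P\ge0$.

For \eqref{eq:noise}, write $d_c=\norm{c-x}$. Partition $\Theta'$ into Borel cells $V_c\ni c$, $c\in S$, with $V_c$ contained in the ball of radius $r$ around $c$. Then $\pi^+(V_c)\le(e^{\ell r}+1)q(c)\le e^{L+\ell d_c}q(x)$. By Lemma~\ref{lem:net}, the random variable
\[
W=\sum_{c\in S}e^{-2\ell d_c}\int_{V_c}e^{t\inner\xi{\vartheta-c}/\sigma^2}\,\pi^+(d\vartheta)
\]
has mean at most $q(x)e^{2L+t^2r^2/2}$. Markov's inequality, a union bound over Gaussian tails, and Lemma~\ref{lem:net} show that with probability at least $1-2e^{-L}$,
\[
W\le q(x)e^{3L+t^2r^2/2}\qquad\text{and}\qquad\inner\xi{c-x}\le d_c\sqrt{4L+2\ell d_c}\quad\text{for all }c\in S .
\]
For $\vartheta\in V_c$ we have $\norm{\vartheta-x}^2\ge d_c^2/2-r^2$. So on this event,
\begin{align*}
\tfrac{t^2}2\norm\xi^2-U(x+t\xi)
&=\sigma^2\log\int\exp\Big(\frac{t\inner\xi{\vartheta-x}-\norm{\vartheta-x}^2/2}{\sigma^2}\Big)\pi^+(d\vartheta)\\
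&\le\sigma^2\log W+\sup_{u\ge0}\Big\{2\sigma^2\ell u+tu\sqrt{4L+2\ell u}-\frac{u^2}4+\frac{r^2}2\Big\}\\
&\le\sigma^2\log q(x)+C(t^2L+t^4\ell^2).
\end{align*}
Here $t^2\ell^2\le k\le L$. Taking $z=x+t\xi$ in the definition of $P_0$, we obtain for all $a$ that
\[
t\inner\xi{a-x}\le P_0(a)+\tfrac12\norm{a-x}^2+\sigma^2\log q(x)+Ct^2L .
\]
Since $\log q(x)\le\log q(a)+\ell\norm{a-x}$, the right side is at most $\sigma P(a)+\norm{a-x}^2+Ct^2L$. Repeating the argument for $-\xi$ proves \eqref{eq:noise}.
\end{proof}

\subsubsection{The function \texorpdfstring{$H$}{H}}

With $\cJ_\lambda$ as in \eqref{eq:J}, define for $\lambda>0$
\[
J_\lambda(y)=\min_{a\in\Theta'}\cJ_\lambda(y,a),\qquad H_\lambda(y)=\frac{\norm y^2}2-\frac{J_\lambda(y)}{1+\gamma},\qquad H(y)=\sup_{s\in\RR}\frac1{2w}\int_{s-w}^{s+w}H_{e^v}(y)\,dv .
\]
Let $a_\lambda$ denote any minimizer in the first formula. Put $\kappa=\gamma\sqrt m/(1+\gamma)\le\eps\sqrt k$. Completing the square in $\norm{y-\lambda a}$ gives
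\[
\frac{\cJ_\lambda(y,a)}{1+\gamma}=\min_{\norm z=\kappa}\tfrac12\norm{y-\lambda(a+z)}^2+\lambda^2\Big(\frac{P(a)}{1+\gamma}+\frac{\gamma m}{2(1+\gamma)^2}\Big).
\]
Thus $H_\lambda$ is a maximum of affine functions of $y$ with slopes $\lambda(a+z)$. It is convex, and where it is differentiable,
\begin{equation}\label{eq:gradHl}
\norm{\nabla H_\lambda(y)-\lambda a_\lambda}\le\lambda\eps\sqrt k,\qquad\norm{y-\nabla H_\lambda(y)}^2\le2J_\lambda(y).
\end{equation}
It follows that $H$ is convex. It is $2$-homogeneous because $H_{t\lambda}(ty)=t^2H_\lambda(y)$. We have $H\le\frac12\norm\cdot^2$ because $J_\lambda\ge0$, and $H\ge0$ because $H_\lambda(y)\to0$ as $\lambda\to0$. So $H\in\cH$.

Fix $\theta\in\Theta$ and let $y=\theta+\xi$. By Fubini's theorem, almost surely $H$ is differentiable at $y$ and so is $H_\lambda$ for almost every $\lambda$. For $\lambda\in[1/2,2]$, the point $\theta/\lambda$ lies in $\Theta'$ and so within distance $r$ of some $c_\lambda\in S$. Evaluating $\cJ_\lambda$ at $c_\lambda$ gives $J_\lambda(y)\le C(\norm\xi^2+m)$. Together with \eqref{eq:Hresidual} and \eqref{eq:gradHl}, this yields the crude bound
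\begin{equation}\label{eq:crude}
J_\lambda(y)+\norm{\nabla H_\lambda(y)-\theta}^2+\norm{\nabla H(y)-\theta}^2\le C(\norm\xi^2+m)\qquad\text{for a.e. }\lambda\in[1/2,2].
\end{equation}

\subsubsection{The risk of \texorpdfstring{$\nabla H$}{the gradient of H}}

\paragraph{Step 1: almost all scales are good.} Write $\Delta=\lambda a-\theta$. Call $\lambda>0$ \emph{good} if
\begin{equation}\label{eq:good}
|\inner\xi\Delta|\le\tfrac14\norm\Delta^2+\tfrac14\lambda^2P(a)+C_2(1+\lambda)L\qquad\text{for all }a\in\Theta',
\end{equation}
where $C_2$ is a large universal constant. Call it \emph{bad} otherwise.

Let $\lambda_0=8/D$. For $\lambda\in[\lambda_0,D]$, take $x=\theta/\lambda$ and $t=1\vee(8/\lambda)$ in \eqref{eq:noise} and multiply by $\lambda/t$. With probability at least $1-4e^{-L}$ this gives
\begin{equation}\label{eq:good2}
|\inner\xi\Delta|\le\tfrac18\norm\Delta^2+\tfrac14\lambda^2P(a)+C(1+\lambda)L\qquad\text{for all }a\in\Theta'.
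\end{equation}
Let $\cE$ be the event on which
\begin{itemize}
\item $\big|\norm\xi-\sqrt m\big|\le3\sqrt L$, and hence $\norm\xi\le4\sqrt m$;
\item \eqref{eq:good2} holds at $\lambda_0$;
\item the set of $v\in[\log\lambda_0,\log D]$ such that \eqref{eq:good2} fails at $e^v$ has measure at most $e^{-L/4}$.
\end{itemize}
Gaussian concentration, Fubini's theorem and Markov's inequality give
\[
\PP(\cE^c)\le6e^{-L}+8e^{-3L/4}\log D\le e^{-L/2}\le\tfrac12(eD)^{-k}.
\]

We work on $\cE$ until \eqref{eq:pathwise}. Every $\lambda>D$ is good, since $|\inner\xi\Delta|\le\frac14\norm\Delta^2+16m$ and $m\le\lambda L$. Now let $\lambda<\lambda_0$ and $a\in\Theta'$. The point $(\lambda/\lambda_0)a\in\Theta'$ is within distance $r$ of some $c\in S$. Applying \eqref{eq:good2} at $(\lambda_0,c)$ gives
\[
|\inner\xi\Delta|\le4\lambda_0r\sqrt m+\tfrac18(\norm\Delta+\lambda_0r)^2+CL\le\tfrac14\norm\Delta^2+CL .
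\]
So these scales are good too. Altogether, $\{v\in\RR:e^v\text{ is bad}\}$ has measure at most $e^{-L/4}$.

\paragraph{Step 2: the best window is centered near $\lambda=1$.} Put $T_\lambda=(1-\lambda)\sqrt m$ and $\omega=\norm{\xi-\Delta}-\sqrt m$. Then $|\omega|\le\norm\Delta+3\sqrt L$ and $\gamma|T_\lambda|\le|1-\lambda|\sqrt k$. Expanding \eqref{eq:J} gives $\cJ_\lambda(y,a)=\frac12\norm\xi^2+\frac\gamma2T_\lambda^2+E_\lambda(a)$, where
\[
E_\lambda(a)=\tfrac12\norm\Delta^2-\inner\xi\Delta+\lambda^2P(a)+\gamma T_\lambda\omega+\tfrac\gamma2\omega^2 .
\]
For good $\lambda$, \eqref{eq:good} implies
\[
E_\lambda(a)\ge\tfrac18\norm\Delta^2+\tfrac34\lambda^2P(a)-C(1+\lambda^2)L .
\]
If in addition $\lambda\in[1/2,2]$, it also implies $E_\lambda(c_\lambda)\le CL$. In that case $a=a_\lambda$ satisfies
\begin{equation}\label{eq:apriori}
\norm{a-\theta/\lambda}^2+P(a)\le CL .
\end{equation}
For bad $\lambda$ we have $\min E_\lambda\ge-C(1+\lambda^2)m$, since $J_\lambda\ge0$. If $\lambda\in[1/2,2]$, we also have $\min E_\lambda\le Cm$ by \eqref{eq:crude}. Bad scales make up a fraction at most $e^{-L/4}/(2w)\le L/m$ of any window.

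Let $\bar J(s)$ and $G(s)$ be the averages of $J_{e^v}(y)$ and of $(1-e^v)^2$ over $v\in[s-w,s+w]$. We have shown that
\[
\bar J(s)-\tfrac12\norm\xi^2-\tfrac{\gamma m}2G(s)\quad
\begin{cases}\ge-C(1+e^{2s})L&\text{for all }s,\\ \le CL&\text{for }|s|\le w.\end{cases}
\]
Explicitly, $G(s)=1-2e^s\frac{\sinh w}{w}+e^{2s}\frac{\sinh2w}{2w}$. It is minimized at $s_0=-\log\cosh w$, and $G(s)-G(s_0)\ge(e^s-e^{s_0})^2$. Also $|s_0|\le w^2/2\le\eps w/2$. Any $s$ with $\bar J(s)\le\bar J(s_0)$ therefore satisfies
\[
(e^s-e^{s_0})^2\le C(1+e^{2s})\frac{L}{\gamma m}.
\]
By \eqref{eq:clock}, this forces $|s-s_0|\le\eps w/2$ when $D_0$ is large. Since $\bar J$ is continuous, the supremum defining $H(y)$ is attained at some $\widehat s$ with $|\widehat s|\le\eps w$.

The average of $\nabla H_{e^v}(y)$ over the optimal window is a subgradient of $H$ at $y$, so it equals $\nabla H(y)$. That window is contained in $[-\sigma w,\sigma w]$. Hence
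\begin{equation}\label{eq:envelope}
\norm{\nabla H(y)-\theta}\le\sigma\,\EE_\Lambda\norm{\nabla H_\Lambda(y)-\theta}.
\end{equation}

\paragraph{Step 3: at good scales near one, $a_\lambda$ is close to $g$.} Let $\lambda$ be good with $|\log\lambda|\le2w$, and put $x=\theta/\lambda$. Up to an additive constant, the objective minimized by $g(x+\xi)$ is
\[
F(a)=\tfrac12\norm{a-x}^2-\inner\xi{a-x}+P(a)-\sigma\log\frac{q(a)}{q(x)} .
\]
Since $\lambda\le4/3$, \eqref{eq:good} gives $|\inner\xi{a-x}|\le\frac13(\norm{a-x}^2+P(a))+CL$. Thus $F(a)\ge\frac18\norm{a-x}^2+\frac23P(a)-CL$ and $F(c_\lambda)\le CL$. So $a=g(x+\xi)$ also satisfies \eqref{eq:apriori}.

For any $a$ satisfying \eqref{eq:apriori}, we have $|\inner\xi{a-x}|\le CL$ and $|\omega|\le C\sqrt L$. Consequently
\begin{align*}
\Big|\frac{E_\lambda(a)}{\lambda^2}-F(a)\Big|
&=\Big|\Big(1-\frac1\lambda\Big)\inner\xi{a-x}+\sigma\log\frac{q(a)}{q(x)}+\frac{\gamma T_\lambda\omega+\gamma\omega^2/2}{\lambda^2}\Big|\\
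&\le C\big(wL+\ell\sqrt L+w\sqrt{kL}+\gamma L\big)\le CwL\le C\eps^3k .
\end{align*}
As $a_\lambda$ minimizes $E_\lambda$, we get $F(a_\lambda)\le\min F+C\eps^3k$. The function $F$ is $(\eps/2)$-strongly convex, so $\norm{a_\lambda-g(x+\xi)}\le C\eps\sqrt k$. By \eqref{eq:gradHl} and $\lambda\le\sigma$,
\begin{equation}\label{eq:fine}
\norm{\nabla H_\lambda(y)-\theta}\le\sigma\norm{g(\theta/\lambda+\xi)-\theta/\lambda}+C\eps\sqrt k .
\end{equation}

\paragraph{Step 4: conclusion.} Define $Z(\xi)=\EE_\Lambda\norm{g(\theta/\Lambda+\xi)-\theta/\Lambda}$. By \eqref{eq:crude}, the bad scales contribute at most $C\sqrt m\,e^{-L/4}/w\le C\eps\sqrt k$ to \eqref{eq:envelope}. Using \eqref{eq:fine} for the good scales, we find that on $\cE$,
\begin{equation}\label{eq:pathwise}
\norm{\nabla H(y)-\theta}\le\sigma^2Z(\xi)+C\eps\sqrt k .
\end{equation}
Jensen's inequality, \eqref{eq:domination} and Lemma~\ref{lem:prior} give $\EE Z^2\le b(\theta)+\eps^2k$. By \eqref{eq:crude} and Cauchy--Schwarz, the event $\cE^c$ contributes at most $Cme^{-L/4}\le C\eps k$ to the risk. With \eqref{eq:young} we conclude that
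\begin{equation}\label{eq:final}
\EE\norm{\nabla H(y)-\theta}^2\le(1+C\eps)\,b(\theta)+C\eps k .
\end{equation}
Furthermore, $Z$ is $(2/\eps)$-Lipschitz. By Gaussian concentration, $Z\le\EE Z+(2/\eps)\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$. So with probability at least $1-\delta-\frac12(eD)^{-k}$,
\begin{equation}\label{eq:final-hp}
\norm{\nabla H(y)-\theta}^2\le(1+C\eps)\,b(\theta)+C\eps k+C\eps^{-3}\log(1/\delta).
\end{equation}
The choice $b\equiv\sigma^2\fM$ proves Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem \ref{thm:pointwise}}\label{app:pointwise}

We may assume $D\ge D_0$. Project each $\X\widetilde\alpha_j$ onto $\Theta$ and average over the noise outside the column space. This gives $\Theta$-valued estimators $\widetilde f_j$ on $\RR^m$. Their risks $\widetilde\fr_j(\theta)$ at noise level $\sigma^3$ are continuous in $\theta$ and at most $\fr_j(\astar)$. By \eqref{eq:final} and \eqref{eq:final-hp}, it suffices to show that
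\[
b(\theta)=\sigma^2\min_j\widetilde\fr_j(\theta)+\frac{16}\eps\log\big(N(1+\norm\theta^2)\big)
\]
is a benchmark.

Let $\theta\sim\mu$ and $\vartheta=\theta/\Lambda$, and let $\iota$ be the first index minimizing $\widetilde\fr_j(\theta)$. Let $M(u)$ be the Bayes risk for estimating $\vartheta$ from $Y_u=\sqrt u\,\vartheta+\xi$. Let $M'(u)\le M(u)$ be the Bayes risk when $(\Lambda,\iota)$ is observed as well. Both functions are non-increasing, and $B(\pi_\mu)=M(\sigma^{-2})$.

The identity of \citet{Guo2005} states that the mutual information satisfies $I(\vartheta;Y_u)=\frac12\int_0^uM$. We apply it with and without conditioning on $(\Lambda,\iota)$. For $Y=Y_{\sigma^{-2}}$ this gives
\[
\frac12\int_0^{\sigma^{-2}}(M-M')=I(\Lambda,\iota;Y)\le\log N+I(\Lambda;Y\mid\theta)\le\log N+\tfrac12\EE\log(1+\norm\theta^2).
\]
The first inequality holds because $\iota$ is a function of $\theta$ and $\Lambda$ is independent of $\theta$. The second is the capacity bound for a scalar Gaussian channel whose input has variance at most $\norm\theta^2$.

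The interval $[\sigma^{-4},\sigma^{-2}]$ has length at least $\eps/8$, and on it $M-M'\ge M(\sigma^{-2})-M'(\sigma^{-4})$. Therefore
\[
B(\pi_\mu)\le M'(\sigma^{-4})+\frac{16}\eps\,\EE\log\big(N(1+\norm\theta^2)\big).
\]
Given $(\Lambda,\iota)$ and $Y_{\sigma^{-4}}$, we can form $\theta+\Lambda\sigma^2\xi$ and add independent noise to reach the level $\sigma^3$. We then apply $\widetilde f_\iota$ and divide by $\Lambda$. Since $\Lambda\in[1/\sigma,\sigma]$, this shows $M'(\sigma^{-4})\le\sigma^2\EE\min_j\widetilde\fr_j(\theta)$, as required. \qed

\subsection{Proofs of Corollaries \ref{cor:minimax} and \ref{cor:lse}}\label{app:cor}

\paragraph{Corollary \ref{cor:minimax}.} Part (ii), and part (i) for $\fM\ge1/16$, follow from \eqref{eq:main}. The set $\Theta$ contains two points at distance $1\wedge\diam\Theta$, whose observation laws are within $1/2$ in total variation. The two-point bound gives $\fM\ge(1\wedge\diam\Theta)^2/16$. So if $\fM<1/16$, then $n\cR(\alpha_0)=\norm\theta^2\le(\diam\Theta)^2\le16\,\fM$. \qed

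\paragraph{Corollary \ref{cor:lse}.} Let $s=(1+\eps)^3$. We apply Theorem~\ref{thm:pointwise} with $N=2$. The first estimator has fitted values $s f^\circ(y/s)$, where $f^\circ$ has worst-case risk at most $\fM+\eps$ on $\Theta$. Since $\theta/s\in\Theta$, we get $\fr_1\le s^2(\fM+\eps)$.

The second estimator is the LSE. Let $p_1$ and $p_s$ be the projections of $\xi$ and $s\xi$ onto $\Theta-\theta$. They satisfy $\inner{\xi-p_1}{p_s-p_1}\le0$ and $\inner{s\xi-p_s}{p_1-p_s}\le0$. Adding $s$ times the first inequality to the second gives $\inner{p_s-sp_1}{p_s-p_1}\le0$. By Cauchy--Schwarz, $(\norm{p_s}-s\norm{p_1})(\norm{p_s}-\norm{p_1})\le0$, which is the well-known bound $\norm{p_s}\le s\norm{p_1}$. Thus $\fr_2\le s^2n\,\EE\cR(\LSE)$. \qed

\subsection{Proofs of Propositions \ref{prop:ellipsoid} and \ref{prop:cube}}\label{app:examples}

\paragraph{Proposition \ref{prop:ellipsoid}.} The estimator $(y_1,0,\dots,0)$ shows that $\fM\le2$. Put $a=n^{1/6}$ and $s=t/n$. The flow has first coordinate $(1-e^{-a^2s})y_1$ and remaining coordinates $(1-e^{-s})y_i$. With probability tending to one, $|\xi_1|\le a/6$ and $\sum_{i\ge2}\xi_i^2\ge n/2$. Consider this event.

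If $s\le a^{-2}$, the first coordinate is at most $\frac76(1-e^{-1})a\le\frac34a$, so $n\cR(\alpha_t)\ge a^2/16$. If $s>a^{-2}$, then $1-e^{-s}\ge a^{-2}/2$, so the remaining coordinates give $n\cR(\alpha_t)\ge n/(8a^4)$. Both bounds are at least $n^{1/3}/16$. \qed

\paragraph{Proposition \ref{prop:cube}.} Put $a=1.05$. \citet{Casella1981} show that for a unit-variance normal mean in $[-a,a]$, the uniform prior on $\{\pm a\}$ is least favorable and its posterior mean $a\tanh(a\,\cdot)$ is minimax. Let $\rho_a\in(0,1)$ be the minimax risk of that problem. Then $j\rho_a\le\fM\le j\rho_a+1$, so Corollary~\ref{cor:minimax}(ii) applies.

Now draw $\astar$ uniformly from $\{\pm a\}^j\times\{0\}$. The coordinates of $y$ are independent, and
\[
\EE\norm{\widehat\alpha_\Omega-\astar}^2\ge j\rho_a+\sum_{i\le j}\EE\big(\widehat\alpha_{\Omega,i}-a\tanh(ay_i)\big)^2 .
\]
The estimator $\widehat\alpha_\Omega$ is a proximal map of $y$. So its $i$-th coordinate is a $1$-Lipschitz function of $y_i$ when the other coordinates are fixed. The $1$-Lipschitz functions form a closed subset of $L^2$ of the law of $y_i$. This subset does not contain $a\tanh(a\,\cdot)$, whose slope at zero is $a^2>1$. Each term of the sum is therefore at least a universal constant $c'>0$. The worst-case risk of $\widehat\alpha_\Omega$ is then at least $j(\rho_a+c')/n$, which exceeds $(1+c'/2)\fM/n$ for large $n$. \qed

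\end{document}
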